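\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dt}{\Delta t}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{A second dissipation law for the element-wise RSAV algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The element-wise relaxed scalar auxiliary variable (E-RSAV) algorithm adapts one learning rate for each of $m$ coordinates. We determine which learning rates it can produce on $L$-smooth, Lipschitz, coercive convex losses, for an arbitrary step size $\dt>2/L$, when the constant added to the loss is large. In this limit the Itakura--Saito divergence of the learning rates from $2/L$ is dissipated, and every decreasing path that obeys this law is followed, to any accuracy, on some loss. It follows that scalar RSAV keeps its learning rate above $2/L-o(1)$, whereas the exact lower bound for E-RSAV is $2\zeta/L$, where $\zeta\le1$ solves $B(\zeta)=(m-1)B(L\dt/2)$ and $B(z)=z-1-\log z$. This bound is exponentially small in $m$. An explicit example shows that E-RSAV can be exponentially slower than RSAV, and can miss the minimizer altogether unless the added constant is exponentially large. For $\dt\le 2/L$ and the usual relaxation parameter we prove a dimension-free lower bound, without convexity and for any added constant.
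\end{abstract}

\section{Introduction}
Many optimizers in machine learning give each parameter a learning rate of its own, so that a few steep directions do not slow down all the others. We study this idea for a family of methods that solve
\begin{equation}
\min_{x\in\R^m} f(x)
\end{equation}
by an energy stable discretization of the gradient flow $\dot x=-\nabla f(x)$. Throughout, $f$ is $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz.

The scalar auxiliary variable (SAV) approach \cite{SXY} evolves a variable $r\approx\sqrt f$ together with $x$, and dissipates $r^2$ for every step size $\dt$. It needs $\delta:=\inf f>0$, which is arranged by adding a constant to the loss. Liu and Tian \cite{LT} used such a variable in the optimizer AEGD. Liu, Shen and Zhang \cite{LSZ} combined SAV with the relaxation step of \cite{JZZ} to obtain the optimizer RSAV. Zhang, Zhang, Shen and Lin \cite{ZZSL} then proposed E-RSAV, which carries one relaxed variable $r_i$ per coordinate, and an adaptive version, AE-RSAV, which monitors the mean of the ratios $r_i/\sqrt f$. A stochastic version appears in \cite{ZML}.

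The learning rate of coordinate $i$ is proportional to $r_i$, and $r_i$ never increases. Convergence therefore rests on a lower bound for $r_i$, and the global bounds we know of are for small steps. For element-wise AEGD, \cite[Lemma 3.11]{LT} has a step restriction at least as strong as $\dt<4\delta/(mLf(x^0))$. For E-RSAV, the bound $r_i\ge\sqrt\delta/2$ is stated in \cite{ZZSL} for $\dt\le C_2$, where $C_2$ is defined through the trajectory. Sagawa, Furihata and Miyatake \cite[Lemma 4.4]{SFM} obtain the explicit condition $\dt\le(1-\psi)\delta/(Lf(x^0))$ for a version of scalar RSAV with relaxation parameter $\psi$. Feng and Liu \cite{FL} allow any $\dt$ in scalar AEGD by adding a large constant. They keep $r^0$ fixed while doing so, and their condition forces the initial learning rate below $4/L$.

The attraction of these methods, however, is that they can be started with a learning rate that is too large. The iterates then oscillate, and the oscillation lowers the $r_i$ until it dies out. A related feedback in RMSProp and Adam has been studied empirically \cite{Cohen22}, by formal averaging \cite{Cohen25}, and through period-two orbits \cite{LMXT}. We ask where this process can leave E-RSAV. \emph{Which vectors of learning rates can it end with, and can one coordinate lose far more than it would under scalar RSAV?}

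Put $\kappa=L\dt/2$, so that the stability limit of gradient descent is $\kappa=1$, and let
\begin{equation}
B(z)=z-1-\log z,\qquad \Phi(z_1,\dots,z_m)=\sum_{i=1}^m B(z_i).
\end{equation}
The function $\Phi$ is the Itakura--Saito divergence from $\one=(1,\dots,1)$. Our results are as follows. Items 2--4 concern $\kappa>1$ and $f=\ell+c$, with $\ell$ convex, Lipschitz and coercive.
\begin{enumerate}
\item For $\kappa\le1$ and $\psi\ge3/4$, we have $r_i\ge\sqrt f/2$ at every step, for every $L$-smooth $f$ with $\delta>0$ (Theorem \ref{thm:small}). Thus $C_2=2/L$ is valid, and no larger constant is valid in all dimensions.
\item For every step size, E-RSAV converges to a minimizer once $c$ is large. Its learning rates, in units of $2/L$, dissipate $\Phi$ up to a total error $O(1/c)$ (Theorem \ref{thm:law}).
\item Apart from monotonicity, this law is the only constraint (Theorem \ref{thm:paths}). This gives the set of limiting learning rates in closed form (Corollary \ref{cor:set}). The least possible rate lies between $e^{-1}$ and $1$ times $(2/L)e^{-(m-1)B(\kappa)}$, against $2/L$ for scalar RSAV. The indicator of AE-RSAV can fail to detect an exponentially small rate (Corollary \ref{cor:ind}).
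\item On an explicit family of losses, the running time of RSAV does not depend on $m$, while E-RSAV needs exponentially many iterations, and does not converge to the minimizer unless $c$ is exponentially large (Theorem \ref{thm:example}).
\end{enumerate}

Section 2 recalls the algorithms. Section 3 proves the lower bounds and the dissipation law, and Section 4 proves the converse. Section 5 contains the example, and Section 6 concludes.

\section{The RSAV and element-wise RSAV algorithms}
\subsection{The schemes}
We use the schemes of \cite{ZZSL} with the trivial splitting $\mathcal L=0$. Write $f^n=f(x^n)$ and $G^n=\nabla f(x^n)$, and let $|\cdot|$ be the Euclidean norm. Fix $\psi\in(0,1)$; the value suggested in \cite{ZZSL} is $0.95$. Starting from $r_i^0=\sqrt{f^0}$, E-RSAV computes for $i=1,\dots,m$
\begin{gather}
a_i^n=\frac{\dt\,|G_i^n|^2}{2f^n},\qquad \tilde r_i^{n+1}=\frac{r_i^n}{1+a_i^n},\qquad h_i^n=\frac{\dt\,\tilde r_i^{n+1}}{\sqrt{f^n}},\label{eq:s1}\\
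x_i^{n+1}=x_i^n-h_i^nG_i^n,\qquad r_i^{n+1}=\eta_i\tilde r_i^{n+1}+(1-\eta_i)\sqrt{f^{n+1}},\label{eq:s2}
\end{gather}
with the least $\eta_i\in[0,1]$ for which
\begin{equation}\label{eq:s3}
(r_i^{n+1})^2-(\tilde r_i^{n+1})^2\le\frac{\psi}{\dt}|x_i^{n+1}-x_i^n|^2 .
\end{equation}
We call $h_i^n$ the \emph{learning rates}.

In Sections 2 and 3, each $x_i$ may also be a block of coordinates, with $m$ the number of blocks. The case $m=1$ is then the scalar RSAV scheme of \cite{ZZSL}, in any dimension.

\subsection{A closed form for the relaxation}
Set
\[
\phi(a)=\frac{\sqrt{1+2\psi a}}{1+a},\qquad P_i^n=\prod_{k<n}\phi(a_i^k),\qquad z_i^n=\kappa P_i^n .
\]
We have $0<\phi\le1$ on $[0,\infty)$, and
\begin{equation}\label{eq:phi}
\phi(a)=1-(1-\psi)a+O(a^2)\qquad(a\to0).
\end{equation}
The first claim below restates the formula of \cite{JZZ} for $\eta_i$.

\begin{lemma}\label{lem:closed}
We have $r_i^{n+1}=\min\{\sqrt{f^{n+1}},\,\phi(a_i^n)r_i^n\}$. Consequently $r_i^n$ is nonincreasing, $h_i^n\le\dt$, and
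\begin{equation}\label{eq:rP}
\sqrt\delta\,P_i^n\le r_i^n\le\sqrt{f^0}\,P_i^n .
\end{equation}
\end{lemma}
\begin{proof}
Since $|x_i^{n+1}-x_i^n|^2=2\dt\,a_i^n(\tilde r_i^{n+1})^2$, condition \eqref{eq:s3} reads $r_i^{n+1}\le\phi(a_i^n)r_i^n$. It holds at $\eta_i=1$. So either $\eta_i=0$ is allowed, or the least $\eta_i$ gives equality. This proves the formula. Dividing by $P_i^{n+1}$ gives $r_i^{n+1}/P_i^{n+1}=\min\{\sqrt{f^{n+1}}/P_i^{n+1},\,r_i^n/P_i^n\}$, and \eqref{eq:rP} follows by induction because $P_i^{n+1}\le1$.
\end{proof}

\section{Convergence analysis of the RSAV and E-RSAV schemes}
\subsection{Positive lower bound of $r_i^n$ for $\dt\le2/L$}

\begin{theorem}\label{thm:small}
Let $f$ be $L$-smooth with $\inf f=\delta>0$. If $\psi\ge3/4$ and $\kappa\le1$, then for all $i$ and $n$
\[
r_i^n\ge\tfrac12\sqrt{f^n},\qquad h_i^n\ge\frac{\dt}6,\qquad f^{n+1}\le f^n-\frac{(1-\kappa)\dt}{6}|G^n|^2 .
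\]
\end{theorem}
\begin{proof}
By $L$-smoothness,
\begin{equation}\label{eq:descent}
f^{n+1}\le f^n-\sum_j h_j^n\Big(1-\frac{Lh_j^n}2\Big)|G_j^n|^2 ,
\end{equation}
and each term of the sum is nonnegative since $h_j^n\le\dt$. Fix $i$, write $a=a_i^n$, and assume inductively that $s=\sqrt{f^n}/r_i^n\in[1,2]$. Then $h_i^n=\dt/(s(1+a))$. Keeping only the term $j=i$ gives
\[
\frac{f^{n+1}}{(\phi(a)r_i^n)^2}\le\frac{s^2(1+a)^2-2sa(1+a)+2\kappa a}{1+2\psi a}.
\]
The numerator is convex in $s$. It equals $1-a^2+2\kappa a$ at $s=1$ and $4+4a+2\kappa a$ at $s=2$. Both values are at most $4+6a\le4(1+2\psi a)$. By Lemma \ref{lem:closed}, $\sqrt{f^{n+1}}/r_i^{n+1}\in[1,2]$.

A positive $L$-smooth function satisfies $|\nabla f|^2\le2Lf$. Hence $a\le2$ and $h_i^n\ge\dt/6$. The last claim now follows from \eqref{eq:descent}.
\end{proof}

In particular, if $\kappa<1$ and $|\nabla f|^2\ge2\mu(f-\delta)$, then $f^n-\delta$ contracts by the factor $1-\mu(1-\kappa)\dt/3$ at each step. This factor does not involve $m$, $\delta$ or $x^0$.

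\subsection{A weighted distance estimate}
From now on $\kappa>1$.

\begin{definition}
The class $\mathcal C_L$ consists of the convex, $L$-smooth, globally Lipschitz and coercive functions $\ell$ with $\min\ell=0$.
\end{definition}

Up to an additive constant, Huber and logistic regression losses are of this type whenever their set of minimizers is nonempty and bounded. We run the algorithm on $f=\ell+c$, so that $\delta=c$. In the rest of this section, $C$ and $c_0$ may depend on $\ell,x^0,m,\dt,\psi$, but not on $c$ or on the iteration indices.

The next proof uses a distance weighted by the learning rates, as in the variable metric Fej\'er method \cite{CV} and its application to AdaGrad \cite{TP}.

\begin{lemma}\label{lem:fejer}
Let $\ell\in\mathcal C_L$ with $\ell(0)=0$, and let $\underline z>0$. There are $C$ and $c_0$, depending also on $\underline z$, with the following property. If $c\ge c_0$ and $\min_iz_i^N\ge\underline z$, then $|x^n|\le C$ for $n\le N$, $\sum_{n<N}\sum_ia_i^n\le C$, and
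\begin{equation}\label{eq:fejer}
\sum_{n=k}^{l-1}\frac c{f^n}\Big(L\ip{G^n}{x^n}-\sum_iz_i^n|G_i^n|^2\Big)\le C\qquad(0\le k\le l\le N).
\end{equation}
\end{lemma}
\begin{proof}
Let $M$ be the Lipschitz constant of $\ell$. Then $a_i^n\le\dt M^2/(2c)$. For large $c$, \eqref{eq:phi} gives $-\log\phi(a_i^n)\ge(1-\psi)a_i^n/2$, and the bound on $\sum a_i^n$ follows from $z_i^N\ge\underline z$.

Put $u_i^n=\dt\,r_i^n/\sqrt c$ and $\omega_n=\sqrt{c/f^n}\le1$, so that $h_i^n=\omega_nu_i^n/(1+a_i^n)$. The $u_i^n$ are nonincreasing. By \eqref{eq:rP},
\begin{equation}\label{eq:uz}
u_i^n=\frac2Lz_i^n\big(1+O(1/c)\big),\qquad \frac{2\underline z}L\le u_i^n\le2\dt\qquad(n\le N).
\end{equation}
Let $V_n=\sum_i|x_i^n|^2/u_i^n$ and $\tilde V_n=\sum_i|x_i^{n+1}|^2/u_i^n$. Expanding the squares gives
\begin{equation}\label{eq:onestep}
\tilde V_n-V_n\le-2\omega_n\ip{G^n}{x^n}+2\omega_nM|x^n|\sum_ia_i^n+\omega_n^2\sum_iu_i^n|G_i^n|^2 .
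\end{equation}

By convexity and coercivity, there is $\nu>0$ with $\ip{\nabla\ell(x)}x\ge\ell(x)\ge\nu|x|$ for large $|x|$. For large $c$ we have $2M\sum_ia_i^n\le\nu$. Hence $\tilde V_n\le V_n$ whenever $|x^n|\ge R$, for some $R$ independent of $c$. Consider
\[
W_n=V_n\prod_ju_j^n=\sum_i|x_i^n|^2\prod_{j\ne i}u_j^n .
\]
Monotonicity of $u_j^n$ gives $W_{n+1}\le\tilde V_n\prod_ju_j^n$. So at each step either $W_{n+1}\le W_n$ or $|x^{n+1}|\le R+2\dt M$. By \eqref{eq:uz}, $W_n$ is comparable to $|x^n|^2$ for $n\le N$. Therefore $|x^n|\le C$ and $V_n\le C$.

It follows that $V_{n+1}-\tilde V_n\le C\sum_i(1/u_i^{n+1}-1/u_i^n)$, and these terms have a bounded sum over $n<N$. In the first term on the right of \eqref{eq:onestep} we may replace $\omega_n$ by $\omega_n^2$, since $\ip{G^n}{x^n}\ge0$. In the last term, replacing $u_i^n$ by $2z_i^n/L$ costs at most $C\omega_n^2|G^n|^2/c\le C\sum_ia_i^n$. Altogether
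\[
V_{n+1}-V_n\le-\frac2L\,\omega_n^2\Big(L\ip{G^n}{x^n}-\sum_iz_i^n|G_i^n|^2\Big)+e_n,\qquad e_n\ge0,\quad\sum_{n<N}e_n\le C .
\]
Summation proves \eqref{eq:fejer}.
\end{proof}

\subsection{Dissipation of the Itakura--Saito divergence}
Define $\zeta_m\in(0,1]$ by
\begin{equation}\label{eq:zeta}
B(\zeta_m)=(m-1)B(\kappa).
\end{equation}
Then $\zeta_1=1$ and $e^{-1-(m-1)B(\kappa)}\le\zeta_m\le e^{-(m-1)B(\kappa)}$.

\begin{theorem}\label{thm:law}
Let $\ell\in\mathcal C_L$, $\kappa>1$ and $\psi\in(0,1)$, and let $x^0$ be arbitrary. There are $C$ and $c_0$ such that for $c\ge c_0$ the iterates converge to a minimizer of $\ell$, and
\begin{align}
\Big|\frac L2h_i^n-z_i^n\Big|&\le\frac Cc&&\text{for all }i,n,\label{eq:hz}\\
\Phi(z^l)&\le\Phi(z^k)+\frac Cc&&\text{for all }k\le l,\label{eq:law}\\
z_i^n&\ge\zeta_m-\frac C{\sqrt c}&&\text{for all }i,n.\label{eq:low}
\end{align}
\end{theorem}
\begin{proof}
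Translate a minimizer to the origin and take $\underline z=\zeta_m/4$. Suppose that $\min_iz_i^N\ge\underline z$, which is true for $N=0$. Convexity and $L$-smoothness give $L\ip{G^n}{x^n}\ge|G^n|^2$. Since $c|G_i^n|^2/f^n=2ca_i^n/\dt$, inequality \eqref{eq:fejer} yields
\[
\sum_{n=k}^{l-1}\sum_i(1-z_i^n)a_i^n\le\frac Cc\qquad(k\le l\le N).
\]
By \eqref{eq:phi},
\[
B(z_i^{n+1})-B(z_i^n)=(1-\psi)(1-z_i^n)a_i^n+O\big((a_i^n)^2\big).
\]
Also $\sum_{n<N}(a_i^n)^2\le C/c$, because $a_i^n\le C/c$ and $\sum_{n<N}a_i^n\le C$. This proves \eqref{eq:law} for $l\le N$.

Suppose that $z_i^N<1$, and let $k\le N$ be the first index at which some component of $z^k$ is at most $1$. One step changes $z^n$ by $O(1/c)$. So all components of $z^k$ lie in $[1-C/c,\kappa]$, and one of them lies in $[1-C/c,1]$. Hence
\[
B(z_i^N)\le\Phi(z^N)\le\Phi(z^k)+\frac Cc\le(m-1)B(\kappa)+\frac Cc=B(\zeta_m)+\frac Cc .
\]
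For $z\le\zeta_m$ we have $B(z)\ge B(\zeta_m)+\frac12(\zeta_m-z)^2$, so \eqref{eq:low} holds for $n=N$. For large $c$ this implies $\min_iz_i^{N+1}\ge\underline z$. The constants do not depend on $N$. By induction, \eqref{eq:law}, \eqref{eq:low} and the conclusions of Lemma \ref{lem:fejer} hold for all indices.

The iterates are bounded independently of $c$, so $f^n=c+O(1)$, and \eqref{eq:hz} follows from \eqref{eq:uz}. Since $\sum_{n,i}a_i^n<\infty$, we have $\sum_n|G^n|^2<\infty$. Thus any cluster point $\bar x$ is a minimizer. Define $V_n$ with $x^n-\bar x$ in place of $x^n$. By \eqref{eq:onestep} and the bound on $V_{n+1}-\tilde V_n$, the increments of $V_n$ are bounded above by a summable sequence. Hence $V_n$ converges, its limit is $0$, and $x^n\to\bar x$.
\end{proof}

The case $m=1$ says that scalar RSAV, started with any $\dt>2/L$, keeps its learning rate above $2/L-O(c^{-1/2})$.

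\section{Attainable learning rates}
We now show that Theorem \ref{thm:law} describes the learning rates of E-RSAV completely in the limit $c\to\infty$. Hausdorff distances are taken in the maximum norm.

\subsection{Admissible paths}
\begin{definition}
A continuous path $\gamma:[0,S]\to(0,\kappa]^m$ is \emph{admissible} if $\gamma(0)=\kappa\one$ and the functions $\gamma_1,\dots,\gamma_m$ and $\Phi\circ\gamma$ are nonincreasing. Its image is an \emph{admissible trace}.
\end{definition}

\begin{lemma}\label{lem:smooth}
Every admissible trace is a Hausdorff limit of sets $\gamma([0,S])$, where $S>0$ and $\gamma$ is smooth on a neighborhood of $[0,S]$, with
\begin{equation}\label{eq:strict}
\gamma(0)=\kappa\one,\qquad\gamma_i>0,\qquad\gamma_i'<0,\qquad\sum_i\gamma_i'=-1,\qquad(\Phi\circ\gamma)'<0 .
\end{equation}
\end{lemma}
\begin{proof}
If the trace is a point, use short segments in the direction $-\one$. Otherwise parametrize it by $s=\sum_i(\kappa-\gamma_i)$, which makes it Lipschitz. An admissible path cannot move once all its components are at most $1$. After shortening it slightly, we may therefore assume that $\gamma_j>1$ on $[0,S]$ for some $j$.

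Choose a smooth $\tilde\gamma$ with $\tilde\gamma(0)=\kappa\one$, with all $\tilde\gamma_i'<0$, and with $\tilde\gamma'$ close to $\gamma'$ in $L^1$. Then $(\Phi\circ\tilde\gamma)'$ is close in $L^1$ to $(\Phi\circ\gamma)'\le0$. So there is a smooth positive function $e>(\Phi\circ\tilde\gamma)'$ with small integral. Replace $\tilde\gamma_j(s)$ by the solution $\hat\gamma_j(s)>1$ of
\[
B(\hat\gamma_j(s))=B(\tilde\gamma_j(s))-\int_0^se .
\]
Since $B$ is an increasing diffeomorphism of $(1,\infty)$ onto $(0,\infty)$, the new path is smooth, is close to $\gamma$, and satisfies the strict inequalities in \eqref{eq:strict}. Reparametrize it, and extend it slightly at both ends.
\end{proof}

\begin{theorem}\label{thm:paths}
Let $\kappa>1$, $\psi\in(0,1)$ and $\rho>0$.
\begin{enumerate}
\item[(a)] For every $\ell\in\mathcal C_L$ and $x^0$, and all sufficiently large $c$, the set $\{z^n:n\ge0\}$ is within Hausdorff distance $\rho$ of an admissible trace.
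\item[(b)] For every admissible trace there are $\ell\in\mathcal C_L$ and $x^0$ such that, for all sufficiently large $c$, the set $\{z^n:n\ge0\}$ is within Hausdorff distance $\rho$ of that trace.
\end{enumerate}
By \eqref{eq:hz}, both statements also hold for $\{\frac L2h^n:n\ge0\}$.
\end{theorem}

The loss in (b) looks like a different quadratic form at each distance from the origin. The iterates oscillate at the distance where this form is marginally stable for the current learning rates. The direction of the oscillation is chosen to push the learning rates along the given path.

\begin{proof}
For (a), join the points $z^n$ and their limit by a polygon. Parametrize it by $\sum_i(\kappa-z_i)$ and extend it by a constant to $[0,m\kappa]$. These curves are uniformly Lipschitz, and their edges have length $O(1/c)$. Along any sequence $c\to\infty$, a subsequence converges uniformly. The limit is admissible by \eqref{eq:law} and \eqref{eq:low}, which proves (a).

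For (b), note that replacing $\ell(x)$, $x^0$, $\dt$ by $\ell(tx)$, $x^0/t$, $\dt/t^2$ leaves $z^n$ unchanged. We may thus assume that $L=2$ and $\dt=\kappa$. By Lemma \ref{lem:smooth}, it suffices to approximate a path satisfying \eqref{eq:strict} within $2\rho$.

\medskip\noindent\emph{Step 1: a family of quadratic forms.}
Put $\Gamma(s)=\diag\gamma(s)$ and $w_i(s)=(-\gamma_i'(s)/\gamma_i(s))^{1/2}>0$. By \eqref{eq:strict},
\[
w^T\Gamma w=1,\qquad |w|^2=1+(\Phi\circ\gamma)'<1 .
\]
We can therefore fix $\mu\in(0,\frac12)$ such that
\[
H(s)=(1-\mu)w(s)w(s)^T+\mu\Gamma(s)^{-1}
\]
satisfies $0\prec H\prec I$ on a compact neighborhood of $[0,S]$. For $Z=\diag z\succ0$, let $\lambda(\sigma,z)$ be the largest eigenvalue of $A(\sigma,z)=Z^{1/2}H(\sigma)Z^{1/2}$. This matrix has positive entries. So $\lambda$ is simple, and $\lambda$ and its positive unit eigenvector $v(\sigma,z)$ are smooth.

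At $(s,\gamma(s))$ we have $\lambda=1$ and $v=\Gamma^{1/2}w$, and all other eigenvalues equal $\mu$. There $\partial\lambda/\partial z_i=\lambda v_i^2/z_i=w_i^2$. Differentiating $\lambda(s,\gamma(s))=1$ gives
\begin{equation}\label{eq:trans}
\partial_\sigma\lambda(s,\gamma(s))=-\sum_iw_i^2\gamma_i'>0 .
\end{equation}

Next consider the compact, possibly empty, set
\[
\mathcal K=\{z:\ \zeta_m/2\le z_i\le\gamma_i(S)\text{ for all }i,\ \ \|z-\gamma(S)\|_\infty\ge\rho\}.
\]
For $z\in\mathcal K$ and $\sigma\in[0,S]$, write $Z^{-1}-H=(Z^{-1}-\Gamma^{-1})+(\Gamma^{-1}-H)$, with $H$ and $\Gamma$ evaluated at $\sigma$. Both summands are positive semidefinite. The first is diagonal and nonzero. The kernel of the second is spanned by $\Gamma w$, which has no zero entry. So the sum is positive definite, that is, $\lambda(\sigma,z)<1$. By compactness there is $b\in(0,\rho)$ such that $[-2b,S+2b]$ lies in the neighborhood above and
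\begin{equation}\label{eq:stop}
\lambda(\sigma,z)\le1-b\qquad\text{for }\sigma\in[-2b,S+2b],\ z\in\mathcal K .
\end{equation}

\medskip\noindent\emph{Step 2: the loss.}
Fix a smooth $\chi:\R\to[-2b,S+2b]$ that is the identity on $[-b,S+b]$ and is constant near $-\infty$ and near $+\infty$. Let $\hat H=H\circ\chi$. For small $\varepsilon>0$ define
\[
\sigma(x)=-\varepsilon\log|x|,\qquad Q(x)=x^T\hat H(\sigma(x))\,x,\qquad Q(0)=0 .
\]
In the rest of the proof, constants do not depend on $\varepsilon$, $c$ or $n$ unless we say so. Since $\nabla\sigma=O(\varepsilon/|x|)$ and $\nabla^2\sigma=O(\varepsilon/|x|^2)$,
\begin{equation}\label{eq:Q}
\nabla Q(x)=2\hat H(\sigma(x))x+O(\varepsilon|x|),\qquad\nabla^2Q(x)=2\hat H(\sigma(x))+O(\varepsilon)\qquad(x\ne0).
\end{equation}
For small $\varepsilon$, the function $Q$ is therefore strongly convex and $2$-smooth.

Outside some ball containing $\{\sigma\ge-b\}$, $Q$ is a fixed quadratic form. Take $R$ larger than the maximum of $Q$ on this ball, and set
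\[
\ell=Q\ \text{ where }Q\le R,\qquad\ell=2\sqrt{RQ}-R\ \text{ where }Q>R .
\]
Then $\ell$ is $C^1$ and $\nabla\ell=\vartheta\nabla Q$, with $\vartheta=\min\{1,\sqrt{R/Q}\}$. On $\{Q>R\}$, $\ell$ is a norm minus a constant, and $0\preceq\nabla^2\ell\preceq\nabla^2Q$. Hence $\ell\in\mathcal C_2$, and $0$ is its only minimizer. We start at $x^0=w(0)/|w(0)|$.

By Theorem \ref{thm:law}, if $c$ is large enough in terms of $\varepsilon$, then $x^n\to0$ and, for all $i$ and $n$,
\begin{equation}\label{eq:slow}
z_i^n\ge\zeta_m/2,\qquad a_i^n\le\varepsilon^2,\qquad|h_i^n-z_i^n|\le\varepsilon^2,\qquad|z^{n+1}-z^n|\le\varepsilon^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the learning rates follow the path.}
Put $S'=S+b/2$. For $0<d<b/2$, let $U$ be the union over $s\in[0,S']$ of the convex sets
\[
U_s=\{(\sigma,z):|\sigma-s|+|z-\gamma(s)|\le d\}.
\]
Take $d$ so small that on $U$ the $z_i$ and $\partial_\sigma\lambda$ lie between positive constants, $|\lambda-1|\le\mu/4$, and the other eigenvalues of $A$ lie in $[\mu/2,1/2]$. This is possible by \eqref{eq:trans}. The constants below remain valid if $d$ is decreased, and $\varepsilon$ is chosen after $d$. Define
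\[
s_n=\sum_i(\kappa-z_i^n),\qquad\sigma_n=\sigma(x^n),\qquad E_n=|z^n-\gamma(s_n)| .
\]
Let $N$ be the first index with $s_N\ge S'$ or $|\sigma_N-s_N|+E_N>d/2$. It is finite because $x^n\to0$.

Write $A_n,\lambda_n,v_n$ for the values at $(\sigma_n,z^n)$, put $Z_n=\diag z^n$, and decompose
\[
y^n:=Z_n^{-1/2}x^n=t_nv_n+q_n,\qquad q_n\perp v_n .
\]
Initially $s_0=\sigma_0=E_0=0$, $q_0=0$ and $\lambda_0=1$. For $n<N$, \eqref{eq:Q} and \eqref{eq:slow} give
\begin{equation}\label{eq:lin}
y^{n+1}=(I-2A_n)y^n+O(\varepsilon|y^n|).
\end{equation}

Suppose that $n<N$ and $|q_n|\le|t_n|$. By \eqref{eq:lin}, $|x^{n+1}|/|x^n|$ lies between positive constants, so $\sigma_{n+1}-\sigma_n=O(\varepsilon)$. Hence $(\sigma_{n+1},z^{n+1})\in U_{s_n}$ and $v_{n+1}-v_n=O(\varepsilon)$. Using \eqref{eq:lin} again, we obtain, with a constant $C_1$,
\[
|t_{n+1}|\ge(1-\mu/2-C_1\varepsilon)|t_n|,\qquad|q_{n+1}|\le(1-\mu)|q_n|+C_1\varepsilon|t_n| .
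\]
If $4C_1\varepsilon\le\mu$, these inequalities preserve the bound $|q_n|\le(4C_1/\mu)\varepsilon|t_n|$. That bound therefore holds for all $n\le N$.

It follows that $x^{n+1}=-(2\lambda_n-1)x^n+O(\varepsilon|x^n|)$ for $n<N$, and so
\[
\sigma_{n+1}-\sigma_n=-\varepsilon\log(2\lambda_n-1)+O(\varepsilon^2).
\]
By the mean value theorem and \eqref{eq:slow},
\[
\lambda_{n+1}-1=(1-\varepsilon k_n)(\lambda_n-1)+O(\varepsilon^2),
\]
with $k_n$ between positive constants. Hence $\lambda_n=1+O(\varepsilon)$ for $n\le N$. For $1\le n\le N$, the points $(\sigma_n,z^n)$ and $(s_n,\gamma(s_n))$ both lie in $U_{s_{n-1}}$, and $\lambda=1$ at the second. The lower bound on $\partial_\sigma\lambda$ gives
\begin{equation}\label{eq:sig}
|\sigma_n-s_n|\le C(E_n+\varepsilon)\qquad(n\le N).
\end{equation}

For $n<N$ we conclude that
\[
G^n=2t_n\big(\lambda_nZ_n^{-1/2}v_n+O(\varepsilon)\big)=2t_n\big(w(s_n)+O(E_n+\varepsilon)\big).
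\]
Put $\theta_n=2\kappa(1-\psi)t_n^2/f^n$. Since $\gamma_iw_i^2=-\gamma_i'$, \eqref{eq:phi} gives
\[
z^{n+1}-z^n=\theta_n\big(\gamma'(s_n)+O(E_n+\varepsilon)\big).
\]
Adding the components shows that $s_{n+1}-s_n=\theta_n(1+O(E_n+\varepsilon))\ge\theta_n/2$, provided $d$ and $\varepsilon$ are small. On the other hand, $\gamma(s_{n+1})-\gamma(s_n)=(s_{n+1}-s_n)(\gamma'(s_n)+O(\varepsilon^2))$. Therefore
\[
E_{n+1}+\varepsilon\le\big(1+C(s_{n+1}-s_n)\big)(E_n+\varepsilon),
\]
and $E_n=O(\varepsilon)$ for $n\le N$. By \eqref{eq:sig}, the second alternative in the definition of $N$ cannot occur when $\varepsilon$ is small. Thus $s_N=S'+O(\varepsilon^2)$, and $\{z^0,\dots,z^N\}$ is within Hausdorff distance $O(\varepsilon)$ of $\gamma([0,S'])$.

\medskip\noindent\emph{Step 4: the learning rates stop.}
For small $\varepsilon$ we have $z^N\le\gamma(S)$ componentwise and $\|z^N-\gamma(S)\|_\infty<\rho$. If the latter inequality holds for all later indices, we are done. Otherwise let $k>N$ be the first index at which it fails. By monotonicity, $z^n\in\mathcal K$ for all $n\ge k$.

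For $z\in\mathcal K$, \eqref{eq:stop} gives $\hat HZ\hat H\preceq(1-b)\hat H$. By \eqref{eq:Q}, there is $b'>0$ such that, for small $\varepsilon$ and all $x$,
\[
2\ip{\nabla Q}x-\nabla Q^TZ\nabla Q=4x^T(\hat H-\hat HZ\hat H)x+O(\varepsilon|x|^2)\ge b'|\nabla Q|^2 .
\]
Since $\nabla\ell=\vartheta\nabla Q$ with $0<\vartheta\le1$, also $2\ip{\nabla\ell}x-\nabla\ell^TZ\nabla\ell\ge b'|\nabla\ell|^2$. Now \eqref{eq:fejer} gives $\sum_{n\ge k}\sum_ia_i^n\le C_\varepsilon/c$, with $C_\varepsilon$ independent of $c$. So $z^n$ moves by at most $C_\varepsilon'/c$ in total after the index $k-1$. For large $c$ it stays within $2\rho$ of $\gamma(S)$.
\end{proof}

\subsection{The set of limiting learning rates}
For large $c$, the limit $h^*=\lim_nh^n$ exists by Theorem \ref{thm:law}. Collect the cluster points of $\frac L2h^*$ as $c\to\infty$, over all $\ell\in\mathcal C_L$ and $x^0\in\R^m$, and let $\mathcal R_m$ be the closure of this set.

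\begin{corollary}\label{cor:set}
The set $\mathcal R_m$ consists of the $z\in(0,\kappa]^m$ for which either $J=\{i:z_i<1\}$ is empty, or
\begin{equation}\label{eq:set}
\Phi(z)\le(m-1)B(\kappa)\quad\text{and}\quad\min_{i\in J}B(z_i)\le\sum_{i\notin J}\big(B(\kappa)-B(z_i)\big).
\end{equation}
In particular, $\min\{z_1:z\in\mathcal R_m\}=\zeta_m$.
\end{corollary}
\begin{proof}
We first show that the points described are the endpoints of admissible paths. If $J$ is empty, the segment from $\kappa\one$ to $z$ is admissible. Assume that $J\neq\emptyset$, and denote the last sum in \eqref{eq:set} by $D$.

Let $z$ be an endpoint. When the first component reaches $1$, we have $\Phi\le(m-1)B(\kappa)$, which gives the first inequality. Let $j$ be the last index of $J$ whose component reaches $1$. From then on, $\sum_{i\in J}B(\gamma_i)$ grows by at least $B(z_j)$, while the remaining terms of $\Phi$ drop by at most $D$. This gives the second inequality.

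Conversely, assume \eqref{eq:set}. Label $J=\{1,\dots,k\}$ so that $B(z_1)\ge\dots\ge B(z_k)$. In stage $j\le k$, lower $\gamma_j$ from $\kappa$ to $1$; this releases the amount $B(\kappa)$ of $\Phi$. In a final stage, lower the components outside $J$ to their targets; this releases $D$. Whenever possible, spend the amount being released, at constant $\Phi$, on lowering components from earlier stages towards their targets. The resulting path is admissible.

Suppose that it does not end at $z$. Let $j\le k$ be the last stage at whose end the components $1,\dots,j-1$ are at their targets. Everything released after stage $j$ is spent, so
\[
T_j:=\sum_{i=j}^kB(z_i)-(k-j)B(\kappa)-D>0 .
\]
But $T_j$ is convex in $j$, and \eqref{eq:set} says that $T_1\le0$ and $T_k\le0$. This is a contradiction.

By \eqref{eq:set}, admissible paths stay in $[\zeta_m,\kappa]^m$, so their endpoints form a closed set by the Arzel\`a--Ascoli theorem. The endpoint of a trace is its componentwise infimum, which is continuous for the Hausdorff distance. Theorem \ref{thm:paths} therefore identifies $\mathcal R_m$ with the set of endpoints. Finally, $(\zeta_m,1,\dots,1)$ belongs to this set.
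\end{proof}

For example, if $\dt=4/L$ and $m=100$, then $\zeta_m\approx2.4\times10^{-14}$. For any $\kappa>1$ we have $\zeta_m<\kappa/2$ when $m$ is large. So the condition $\dt\le2/L$ in Theorem \ref{thm:small} is the best one that is independent of $m$.

\begin{remark}
Replacing $\ell(x)$, $x^0$, $c$ by $t^2\ell(x/t)$, $tx^0$, $t^2c$ preserves $L$ and the learning rates. Hence the examples of Theorem \ref{thm:paths}(b) exist for any prescribed value of $\inf f$. Also, Theorems \ref{thm:law} and \ref{thm:paths} use Lemma \ref{lem:closed} only through \eqref{eq:rP} and the monotonicity of $r_i^n$. Both facts hold, with $\psi=0$ in $\phi$, for the unrelaxed scheme $r_i^{n+1}=\tilde r_i^{n+1}$. These two theorems and Corollary \ref{cor:set} thus apply to element-wise AEGD as well.
\end{remark}

\subsection{The indicator of AE-RSAV}
AE-RSAV \cite{ZZSL} computes $\alpha^n=\frac1m\sum_ir_i^n/\sqrt{f^n}$ and changes $\dt$ only if $|1-\alpha^n|>\beta$, for a given threshold $\beta$.

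\begin{corollary}\label{cor:ind}
Let $\kappa>1$ and $\beta\in(0,1)$, and fix $\theta$ with $\max\{1,(1-\beta)\kappa\}<\theta<\kappa$. If $(m-1)\theta>m(1-\beta)\kappa$, there are $\ell\in\mathcal C_L$ and $x^0\in\R^m$ such that, for all large $c$, AE-RSAV never changes its step size and
\[
h_1^*<\frac2L\,e^{-(m-1)(B(\kappa)-B(\theta))}.
\]
\end{corollary}
\begin{proof}
Define $z_1<1$ by $B(z_1)=(m-1)(B(\kappa)-B(\theta))$; then $z_1<e^{-B(z_1)}$. The point $(z_1,\theta,\dots,\theta)$ satisfies \eqref{eq:set}, and the mean of its components exceeds $(1-\beta)\kappa$. Apply Theorem \ref{thm:paths}(b), with small $\rho$, to a path ending there. By \eqref{eq:rP}, $r_i^n/\sqrt{f^n}=z_i^n/\kappa+O(1/c)$ along the E-RSAV iterates. So $1-\beta<\alpha^n\le1$ for all $n$, and AE-RSAV produces the same iterates.
\end{proof}

\section{An explicit example}
So far $c$ was large in terms of $m$. We now give losses whose parameters do not depend on $m$, and on which the collapse of one learning rate ruins the iteration. They also show that $c_0$ in Theorem \ref{thm:law} must grow exponentially with $m$. We again normalize $L=2$, so that $\dt=\kappa$.

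\begin{theorem}\label{thm:example}
Let $\kappa>1$ and $\psi\in(0,1)$. There are $b,c_0,C>0$, depending only on $\kappa$ and $\psi$, with the following property. For each $m\ge2$ there are a $4$-Lipschitz loss $\ell\in\mathcal C_2$ on $\R^m$ with unique minimizer $0$, and a point $x^0$ with $|x^0|\le C$, such that for all $c\ge c_0$:
\begin{enumerate}
\item[(i)] the RSAV iterates converge to $0$, and their norms do not depend on $m$;
\item[(ii)] the E-RSAV iterates satisfy $|x^n|\ge1$ for all $n\le e^{bm}/C$;
\item[(iii)] if $c\le e^{bm}/(Cm)$, the E-RSAV iterates satisfy $|x^n|\ge1$ for all $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: the loss.} Put $\theta=(1-1/\kappa)/4$, $e_1=(1,0,\dots,0)$, $v=(0,1,\dots,1)/\sqrt{m-1}$, and
\[
w=\sqrt{\theta/2}\,e_1+\sqrt{1-\theta/2}\,v,\qquad w^\perp=\sqrt{1-\theta/2}\,e_1-\sqrt{\theta/2}\,v,\qquad x^0=w+Rw^\perp,
\]
where $R\ge1$ is chosen below. Let $p_0$ be the even convex function with $p_0(0)=0$ and $p_0'(s)=2\min\{1+s,2\}/(2\kappa-1)$ for $s>0$. With $\mu=p_0(2\theta)/(2R+2)$, define
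\[
p(u)=\max\{p_0(\ip wu),\,\mu|u|\},\qquad\ell(x)=\min_u\{p(u)+|x-u|^2\}.
\]
As a Moreau envelope of $p$, the function $\ell$ is convex, $2$-smooth, $4$-Lipschitz and coercive, and it vanishes only at $0$. Moreover, $\nabla\ell(x)=G$ if and only if $G\in\partial p(x-G/2)$.

By symmetry, $\nabla\ell$ maps the plane $\Pi=\operatorname{span}(e_1,v)$ into itself. In the basis $e_1,v$, neither $x^0$ nor the restriction of $\ell$ to $\Pi$ depends on $m$. RSAV is thus a fixed iteration in two dimensions, and (i) follows from Theorem \ref{thm:law} with one block.

E-RSAV also stays in $\Pi$, with $r_2^n=\dots=r_m^n$. Writing $x=x_1e_1+yv$ and $G=G_1e_1+G_yv$, we have
\[
y^{n+1}=y^n-h_2^nG_y^n,\qquad a_1^n=\frac{\kappa(G_1^n)^2}{2f^n},\qquad a_2^n=\frac{\kappa(G_y^n)^2}{2(m-1)f^n}.
\]
Let $\Omega=\{x\in\Pi:|x|\le2R,\ 1-2\theta\le|\ip wx|\le1\}$. We claim that for $x\in\Omega$ and $t=\ip wx$,
\begin{equation}\label{eq:ridge}
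\nabla\ell(x)=\sign(t)\,\frac{1+|t|}\kappa\,w,\qquad\ell(x)\le5 .
\end{equation}
Indeed, let $t>0$, $G=(1+t)w/\kappa$ and $u=x-G/2$. Then $s=\ip wu\in[2\theta,1]$ and $p_0'(s)=(1+t)/\kappa$. Also $\mu|u|<p_0(2\theta)\le p_0(s)$. Hence $\nabla p(u)=G$ and $\ell(x)=p_0(s)+|G|^2/4\le5$. The case $t<0$ is symmetric.

\medskip\noindent\emph{Step 2: the first learning rate collapses.}
Let $N\le\infty$ be the first index with $z_2^N<(1-\theta/4)\kappa$. Suppose that $n<N$ and $x^0,\dots,x^n\in\Omega$. The constants in this step do not depend on $R$, $m$ or $c$. For $j\le n$, \eqref{eq:rP} and \eqref{eq:ridge} give
\begin{equation}\label{eq:phase1}
h_i^j=z_i^j\big(1+O(1/c)\big),\qquad a_1^j\asymp\frac1c,\qquad a_2^j\asymp\frac1{cm},\qquad z_1^{j+1}\le\kappa e^{-(j+1)/(Cc)},
\end{equation}
where $\asymp$ means equality up to positive constant factors. For large $c$ we get $h_2^j\ge(1-\theta/2)\kappa$. Put $D_j=\diag h^j$ and $\lambda_j=w^TD_jw$. Since $h_i^j\le\kappa$, we have $(1-\theta)\kappa\le\lambda_j\le\kappa$. The numbers $t_j=\ip w{x^j}$ satisfy
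\[
t_{j+1}=-\sign(t_j)\big[1-(1-\lambda_j/\kappa)(1+|t_j|)\big],
\]
so $1-2\theta\le|t_{n+1}|\le1$.

Next, $x^{j+1}-x^j=(t_{j+1}-t_j)\xi_j$, where $\xi_j=D_jw/\lambda_j$ is a bounded Lipschitz function of
\[
h_1^j/h_2^j=z_1^j/z_2^j+O(z_1^j/c).
\]
The sequences $z_1^j$ and $1/z_2^j$ are monotone and bounded, and $\sum_{j\le n}z_1^j/c\le C$ by \eqref{eq:phase1}. Hence $\xi_0,\dots,\xi_n$ has bounded total variation. Summation by parts gives $|x^{n+1}-x^0|\le C_1$, with $C_1$ depending only on $\kappa$ and $\psi$.

Now fix $R=2C_1+4$. Then $x^{n+1}\in\Omega$, and $x_1^{n+1}\ge2$ because $x_1^0\ge R/2$. By induction, $x^n\in\Omega$ and $x_1^n\ge2$ for all $n\le N$. The estimate for $a_2^j$ shows that $N$ is finite and $N\ge cm/C$. Hence, for some $b>0$,
\begin{equation}\label{eq:dead}
z_1^N\le\kappa e^{-bm}.
\end{equation}
For $n\ge N$, \eqref{eq:rP} gives $h_1^n\le2z_1^n$. So $x_1^n$ moves by at most $8\kappa e^{-bm}$ per step, which proves (ii).

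\medskip\noindent\emph{Step 3: the first coordinate does not recover.}
Suppose that there is a first index $N'>N$ with $|x_1^{N'}-x_1^N|>1$, and consider $N\le n<N'$. Then $1\le x_1^n\le C$. On this strip, convexity and coercivity give $yG_y\ge\ell(x)-x_1G_1>0$ for large $|y|$. The steps have length at most $4\kappa$, so $|y^n|\le C$. Therefore $\ell(x^n)\le C$ and $|G^n|\ge\ell(x^n)/|x^n|\ge1/C$. For large $c_0$ we also have $h_i^n=z_i^n(1+O(1/c))$ and
\begin{equation}\label{eq:work}
z_1^n(G_1^n)^2\asymp c\,(z_1^n-z_1^{n+1}),\qquad z_2^n(G_y^n)^2\asymp cm\,(z_2^n-z_2^{n+1}).
\end{equation}

By enlarging the constant in (iii), we may assume that $2\kappa e^{-bm}\le1/2$, so that $h_1^n\le1/2$. Once $z_2^n\le1/3$, we have $h_2^n\le1/2$ as well, and \eqref{eq:descent} gives $\frac12h_2^n(G_y^n)^2\le\ell(x^n)-\ell(x^{n+1})$. By \eqref{eq:work}, $z_2^n$ then loses at most $C/c$ before $N'$. So $z_2^n\ge1/4$ for $n<N'$, and \eqref{eq:work} gives $\sum_{n=N}^{N'-1}(G_y^n)^2\le Ccm$. Using $|G_1^n|\le C|G^n|^2$, \eqref{eq:work} and \eqref{eq:dead}, we obtain
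\[
1<\sum_{n=N}^{N'-1}h_1^n|G_1^n|\le C\sum_{n=N}^{N'-1}z_1^n\big((G_1^n)^2+(G_y^n)^2\big)\le Ccm\,z_1^N\le Ccm\,e^{-bm}.
\]
This is impossible if $c\le e^{bm}/(Cm)$. In that case $x_1^n\ge1$ for all $n$, which proves (iii).
\end{proof}

\section{Conclusions}
For $\dt\le2/L$ and $\psi\ge3/4$, relaxation keeps all learning rates of E-RSAV comparable to $\dt$. For larger steps, on losses in $\mathcal C_L$ and in the limit of a large added constant, the learning rates are constrained only by monotonicity and by the dissipation of $\Phi$. Each learning rate that descends from $\dt$ to $2/L$ releases the amount $B(\kappa)$, and a coupled loss can spend all but one of these amounts on a single coordinate. This is the source of the exponential gap between E-RSAV and RSAV.

We have not treated large steps for nonconvex losses or for losses with unbounded gradients, nor splittings with $\mathcal L\ne0$. The exact exponential rate of the smallest sufficient constant $c$ also remains to be found.

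\begin{thebibliography}{99}
\bibitem{Cohen25} J.~M. Cohen, A.~Damian, A.~Talwalkar, J.~Z. Kolter, and J.~D. Lee, \emph{Understanding optimization in deep learning with central flows}, ICLR, 2025.
\bibitem{Cohen22} J.~M. Cohen et al., \emph{Adaptive gradient methods at the edge of stability}, arXiv:2207.14484, 2022.
\bibitem{CV} P.~L. Combettes and B.~C. V\~u, \emph{Variable metric quasi-Fej\'er monotonicity}, Nonlinear Anal., 78 (2013), pp.~17--31.
\bibitem{FL} L.~Feng and H.~Liu, \emph{A generalized energy-based adaptive gradient method for optimization}, arXiv:2512.13537, 2025.
\bibitem{JZZ} M.~Jiang, Z.~Zhang, and J.~Zhao, \emph{Improving the accuracy and consistency of the scalar auxiliary variable (SAV) method with relaxation}, J. Comput. Phys., 456 (2022), 110954.
\bibitem{LT} H.~Liu and X.~Tian, \emph{AEGD: Adaptive gradient descent with energy}, arXiv:2010.05109, 2020.
\bibitem{LSZ} X.~Liu, J.~Shen, and X.~Zhang, \emph{An efficient and robust SAV based algorithm for discrete gradient systems arising from optimizations}, arXiv:2301.02942, 2023.
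\bibitem{LMXT} K.~Loh, J.~D. Mireles James, Z.~Xu, and M.~Tao, \emph{The dynamics of RMSProp beyond the stability threshold}, arXiv:2610.30078, 2026.
\bibitem{SFM} R.~Sagawa, D.~Furihata, and Y.~Miyatake, \emph{Accelerating SAV-based optimization via randomized low-rank Hessian approximation}, arXiv:2606.10562, 2026.
\bibitem{SXY} J.~Shen, J.~Xu, and J.~Yang, \emph{The scalar auxiliary variable (SAV) approach for gradient flows}, J. Comput. Phys., 353 (2018), pp.~407--416.
\bibitem{TP} C.~Traor\'e and E.~Pauwels, \emph{Sequential convergence of AdaGrad algorithm for smooth convex optimization}, Oper. Res. Lett., 49 (2021), pp.~452--458.
\bibitem{ZML} J.~Zhang, C.~Moya, and G.~Lin, \emph{An energy-based self-adaptive learning rate for stochastic gradient descent: Enhancing unconstrained optimization with VAV method}, arXiv:2411.06573, 2024.
\bibitem{ZZSL} S.~Zhang, J.~Zhang, J.~Shen, and G.~Lin, \emph{An element-wise RSAV algorithm for unconstrained optimization problems}, arXiv:2309.04013, 2023.
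\end{thebibliography}
\end{document}
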